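# On the Price of the Real-Valuedness Constraint in Least-Squares Phase Retrieval from Coded Diffraction Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a signal of length $n$ from $L$ coded diffraction patterns with random octanary masks, by minimizing the least-squares misfit of the intensities. When the minimization is over $\mathbb C^n$ and $L\ge C\log^6 n$, we prove that with high probability the cost function has no spurious local minimizer for any signal. For a real signal it is natural to minimize over $\mathbb R^n$ instead. We prove that this correct constraint destroys the guarantee. If $n$ is a power of two and $\log^6n\le L\le cn$, then with probability at least $0.99$ some real signal has a nondegenerate local minimizer almost orthogonal to it. Such minimizers disappear when $L\ge Cn$. The constraint thus raises the number of masks that serves all signals from polylogarithmic to order $n$. The bad signals must depend on the masks: for a real signal fixed in advance, $C\log^3n$ masks give, with high probability, no spurious minimizers and local strong convexity.

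## I. Introduction

In diffraction imaging a detector records the intensity of a Fourier transform and loses its phase. The classical reconstruction methods alternate between the data and prior knowledge of the object, such as its support or its being real [2]. Another approach is to record several patterns, each with a different mask in front of the object. In this coded diffraction pattern (CDP) model, one recovers $x\in\mathbb C^n$ from the $m=nL$ numbers

$$y_r=|a_r^*x|^2,\qquad a_{l,\xi}^*x=\sum_{j\in\mathbb Z_n}d_{lj}x_je^{-2\pi ij\xi/n},\tag{1}$$

where $r=(l,\xi)$, $1\le l\le L$ and $\xi\in\mathbb Z_n$.

Semidefinite programming recovers a fixed signal from $O(\log^4n)$ random masks [3]. This was improved to $O(\log^2n)$ in [4] and to $O(\log n)$ in [5]. Since these programs have $n^2$ unknowns, in practice one minimizes

$$f(z)=\frac1{2m}\sum_r\big(|a_r^*z|^2-y_r\big)^2.\tag{2}$$

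Gradient descent for (2) converges from a spectral initialization [6]. To dispense with the initialization, one wants the landscape to be *benign*: every critical point with positive semidefinite Hessian should equal $x$ up to a global phase.

For Gaussian sampling vectors and a fixed signal, this holds when $m\gtrsim n\log^3n$ [7], and even when $m\gtrsim n\log n$ [8]. McRae [9] gave a deterministic sufficient condition. For the CDP model, the closest result we know is due to Cai, Jin, Wu and Xia [10]. They use only $L\asymp\log n$ masks, but their signal is fixed and the vector $z$ is replaced by a matrix with about $\log^5n$ columns.

Our starting point is the paper of Li and Zhou [1], which asserts global convergence for (2) in the CDP model. Its proof uses an identity that holds only when $z$ is parallel to $x$, so we do not rely on it. That paper also reports that real images are recovered from fewer masks when the search is restricted to $\mathbb R^n$. It proposes local convexity as the explanation and leaves local convexity in the CDP model open.

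In this paper we determine what the constraint does to the landscape. The masks of an instrument are made once and used for every object, so we ask mainly for guarantees that hold for all signals at once. For octanary masks we prove the following, each with high probability.

1. Over $\mathbb C^n$, the landscape is benign for all signals when $L\ge C\log^6n$ (Theorem III.3).
2. Over $\mathbb R^n$, this fails throughout the range $\log^6n\le L\le cn$, if $n$ is a power of two. It holds when $L\ge Cn$ (Theorem III.6).
3. For a real signal fixed in advance and $L\ge C\log^3n$, the real landscape is benign and locally strongly convex (Theorem III.7). This answers the question in [1].

Section II records the derivatives of $f$. Section III states the results, and Section IV discusses them. The proofs are in the Appendix.

## II. Gradient, Hessian and Gradient Descent

We write $\operatorname{av}$ for the average over $r$, and $\|X\|_{(p)}=(\operatorname{av}|X_r|^p)^{1/p}$. The matrix with rows $a_r^*$ is $A$, and $A_S$ consists of the rows in $S$. The letters $C,c$ denote positive absolute constants that may change from line to line.

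Put $u_r=a_r^*z$ and $\rho_r=|u_r|^2-y_r$. Then

$$f(z+w)=f(z)+2\operatorname{Re}w^*\nabla f(z)+H_z(w)+O(\|w\|^3),$$

where

$$\nabla f(z)=\operatorname{av}(\rho_ru_ra_r),\qquad H_z(w)=\operatorname{av}\big[\rho_r|a_r^*w|^2+2(\operatorname{Re}\bar u_ra_r^*w)^2\big].\tag{3}$$

We identify the form $H_z$ with its symmetric operator. For the problem over $\mathbb R^n$, the gradient is $\operatorname{Re}\nabla f$ and $w$ is real. We will use the identity

$$\rho_r=\operatorname{Re}\big(\overline{a_r^*(z-x)}\;a_r^*(z+x)\big).\tag{4}$$

Gradient descent with stepsize $\alpha$ is the iteration $z_{k+1}=z_k-\alpha\nabla f(z_k)$.

## III. Theoretical Results

Throughout, $n\ge2$ and the $d_{lj}$ are independent copies of the *octanary* variable $d=b_1b_2$ of [1], [6]. Here $b_1$ is uniform on $\{\pm1,\pm i\}$. Independently, $b_2$ equals $1/\sqrt2$ with probability $4/5$ and $\sqrt3$ otherwise. Thus $\mathbb Ed=\mathbb Ed^2=0$, $\mathbb E|d|^2=1$ and $\mathbb E|d|^4=2$. Parseval's identity gives

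$$\tfrac12\|w\|^2\le\frac1n\sum_\xi|a_{l,\xi}^*w|^2\le3\|w\|^2.\tag{5}$$

For fixed $x,z$, put $\tau=2\|z\|^2-\|x\|^2$. The expectations of (2) and (3) are

$$\begin{aligned}f_\infty(z)&=\tfrac12\|zz^*-xx^*\|_F^2+\tfrac12(\|z\|^2-\|x\|^2)^2,\\ \nabla f_\infty(z)&=\tau z-(x^*z)x,\\ H^\infty_z(w)&=\tau\|w\|^2+4(\operatorname{Re}z^*w)^2-|x^*w|^2.\end{aligned}\tag{6}$$

### A. Global Convergence without the Constraint

**Definition.** We set $\operatorname{dist}(z,x)=\min_\phi\|z-e^{i\phi}x\|$. Given $K>0$ and a subspace $V$ with orthogonal projection $P_V$, the *heavy rows* are $S_V=\{r:\|P_Va_r\|>K\}$.

When $x$ depends on the masks, a few heavy rows can dominate (2), and $f$ need not resemble $f_\infty$. The next two lemmas say that any few rows are nearly orthogonal, and that the rows which are not heavy behave as expected.

**Lemma III.1.** For $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that, with probability at least $1-m^{-10}$,

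$$\|n^{-1}A_SA_S^*-I\|\le\epsilon\quad\text{whenever }|S|\le c_\epsilon n/\log^4m.$$

**Lemma III.2.** For $\epsilon\in(0,1)$ there is $C_\epsilon$ with the following property. Let $K\ge C_\epsilon$ and $L\ge C_\epsilon K^2\log^2m$. With probability at least $1-m^{-10}$, for every complex subspace $V$ of dimension at most two, all $w_1,w_2\in V$ and all $w_3,w_4\in\mathbb C^n$,

$$\Big|\frac1m\sum_{r\notin S_V}\prod_{i=1}^4\operatorname{Re}a_r^*w_i-T(w_1,\dots,w_4)\Big|\le\epsilon\prod_{i=1}^4\|w_i\|.$$

Here $T$ is the deterministic form $\mathbb E\operatorname{av}\prod_i\operatorname{Re}a_r^*w_i$.

*Remark.* The upper bound in Lemma III.1 is in [10, Prop. 5], where adaptively chosen rows are also removed. Lemma III.2 is related to the uniform laws of [13] for Gaussian masks, and its proof sorts coordinates into blocks as in [14].

**Theorem III.3 (Benign Landscape for All Signals).** Let $L\ge C\log^6n$. With probability at least $1-2m^{-10}$, the following holds for all $x,z\in\mathbb C^n$. With $\varrho^2=\|x\|^2+\|z\|^2$,

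$$\min_{\|w\|=1}H_z(w)\le-c\varrho^2\qquad\text{or}\qquad\|\nabla f(z)\|\ge c\varrho^2\operatorname{dist}(z,x).$$

**Corollary III.4.** On the event of Theorem III.3, the following hold for every $x\ne0$.

1. Fix a ball in $\mathbb C^n$ and a sufficiently small stepsize, depending on the ball, $A$ and $x$. From almost every point of the ball, gradient descent converges to some $e^{i\phi}x$, eventually at a geometric rate.
2. Suppose $y_r$ is replaced by $y_r+e_r$, with $e_r$ real. Then every critical point $z$ with positive semidefinite Hessian satisfies $\|zz^*-xx^*\|_F\le C\|\operatorname{av}(e_ra_ra_r^*)\|$.

*Remark.* Every method needs $L\ge\log_2n$ to recover all signals, because otherwise two coordinate vectors give the same data.

### B. The Effect of the Real-Valuedness Constraint

**Lemma III.5.** Let $t\ge0$. With probability at least $1-2ne^{-t}$, every $w\in\mathbb C^n$ satisfies

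$$\big|\|Aw\|_{(4)}^4-2\|w\|^4\big|\le C\Big(\sqrt{\tfrac{n+t}L}+\tfrac{n+t}L\Big)\|w\|^4.$$

**Theorem III.6 (The Constraint Costs Order $n$ Masks).**

(a) For every $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. Let $n$ be a power of two and $\log^6n\le L\le c_\delta n$. With probability at least $1-\delta$, there is a nonzero $x\in\mathbb R^n$ for which $f|_{\mathbb R^n}$ has a critical point $z_*$ with positive definite Hessian and

$$|x^Tz_*|\le\delta\|x\|\|z_*\|,\qquad f(z_*)\ge\tfrac12\|x\|^4.$$

(b) Let $n$ be arbitrary and $L\ge Cn$. With probability at least $1-e^{-n}$, the landscape of $f|_{\mathbb R^n}$ is benign for every $x\in\mathbb R^n$.

**Theorem III.7 (A Fixed Real Signal).** Fix a nonzero $x\in\mathbb R^n$ and let $L\ge C\log^3n$. With probability at least $1-2m^{-10}$, the landscape of $f|_{\mathbb R^n}$ is benign, and

$$H_z(w)\ge0.4\|x\|^2\|w\|^2$$

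for all $w\in\mathbb R^n$ and all real $z$ within distance $\|x\|/8$ of $\pm x$.

*Remark.*

1. The minimizer $z_*$ is nondegenerate. It therefore persists for an open set of signals, and it attracts gradient descent with a small stepsize from an open set of real starting points. If also $L\ge C\log^6n$, the same data are inverted from almost every complex starting point, by Corollary III.4.
2. A heavy row confines $a_r^*z$ to the neighborhood of a circle. In $\mathbb C^n$, turning along these circles changes $x^*z$ to first order, which produces negative curvature. In $\mathbb R^n$ the first-order change can vanish, and small fluctuations of the masks then decide the curvature. The benefit of replacing signs by circles is known in synchronization [11]. Here the measurements are complex in both problems, so both have the circles.

## IV. Conclusion and Discussion

For octanary masks, plain least squares over $\mathbb C^n$ has a benign landscape for every signal with polylogarithmically many patterns. For lengths that are powers of two, the same guarantee over $\mathbb R^n$ fails from $\log^6n$ patterns up to order $n$. This is consistent with the experiments of [1], whose signals are chosen independently of the masks. It shows that the advantage observed there does not extend to all real signals.

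We do not expect the exponent $6$ to be optimal. Corollary III.4 gives no bound on the number of iterations, and it does not cover the conjugate gradient and L-BFGS methods tested in [1]. The signals in Theorem III.6(a) change sign, and it would be interesting to know what happens for nonnegative images.

## Appendix

Besides the inequalities of Hoeffding, Bernstein and Efron–Stein, we use the following results.

**(T1)** [15, Thm. 2.1.13] If $Y_i$ are independent complex variables with $|Y_i|\le b$, and $\Phi$ is convex and 1-Lipschitz, then $\mathbb P(|\Phi(Y)-\mathbb E\Phi(Y)|>bt)\le Ce^{-ct^2}$.

**(T2)** [12], [16, Ch. 12] Let $\|M\|_{[s]}$ be the largest norm of a principal submatrix of size at most $s$. For $\alpha_1,\dots,\alpha_n\in\mathbb C^m$, $s\le n\le m$ and random signs $\varepsilon_j$,

$$\mathbb E\Big\|\sum\varepsilon_j\alpha_j\alpha_j^*\Big\|_{[s]}\le C\sqrt s\,\log^2m\,\max_j\|\alpha_j\|_\infty\Big\|\sum\alpha_j\alpha_j^*\Big\|_{[s]}^{1/2}.$$

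**(T3)** [17] Let $Z=\sup_\theta|\sum_jY_j(\theta)|$, where the $Y_j$ are independent and centered, $|Y_j|\le b$ and $\sum_j\mathbb EY_j(\theta)^2\le\sigma^2$. Then $\mathbb P(Z>\mathbb EZ+t)\le\exp(-ct^2/(\sigma^2+b\mathbb EZ+bt))$.

**(T4)** [18, Rem. 5.40] The sample covariance of $L$ i.i.d. vectors in dimension $n$ with bounded subgaussian norm is within $C(\sqrt{(n+t)/L}+(n+t)/L)$ of its mean, with probability at least $1-2e^{-t}$.

**(T5)** [19] A sum of $L$ independent centered symmetric $n\times n$ matrices of norm at most $b$ has norm above $t$ with probability at most $2ne^{-t^2/(8Lb^2)}$.

**(T6)** [20, Thm. 3.7.1] Let $Y_j$ be i.i.d. bounded centered vectors with covariance $\mathcal C$. Let $\ell\to\infty$ with $\ell=o(N)$. The probability that $(N\ell)^{-1/2}\sum_{j\le N}Y_j$ lies in a given neighborhood of $\mathcal CU$ is at least $\exp(-\ell(\frac12\langle U,\mathcal CU\rangle+o(1)))$.

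**(T7)** [9, Thm. 1, applied to the matrices $\operatorname{Re}a_ra_r^*$] Let $x$ be real. Suppose that $f\ge0.95f_\infty$ on $\mathbb R^n$ and that $\operatorname{av}(y_r|a_r^*w|^2)\le2.05\|x\|^2\|w\|^2$ for real $w$. Then $f|_{\mathbb R^n}$ has a benign landscape.

### A. Proofs of the Lemmas

*Proof of Lemma III.1.* Let $s=\lfloor c_\epsilon n/\log^4m\rfloor$, and assume $s\ge1$. The columns $\alpha_j$ of $A/\sqrt n$ are independent. They satisfy $\|\alpha_j\|_\infty\le\sqrt{3/n}$ and $\sum_j\mathbb E\alpha_j\alpha_j^*=I$.

Put $Z=\|\sum\alpha_j\alpha_j^*-I\|_{[s]}$. Symmetrization and (T2) give $\mathbb EZ\le C\sqrt{c_\epsilon(1+\mathbb EZ)}$, so $\mathbb EZ\le\epsilon/2$ for small $c_\epsilon$. For an $s$-sparse unit vector $\theta$, the variables $|\alpha_j^*\theta|^2$ lie in $[0,3s/n]$ and their means sum to one. By (T3), $\mathbb P(Z>\epsilon)\le e^{-c\epsilon^2n/s}\le m^{-10}$. ∎

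*Proof of Lemma III.2.* Put $\eta=C\log m/\sqrt L$. For $W=[w,w']\in\mathbb C^{n\times2}$ with columns of norm at most one, write $Z_r=(X_r,Y_r)=\operatorname{Re}(a_r^*W)$. Rounding $W$ toward zero to the grid $m^{-1}(\mathbb Z+i\mathbb Z)$ changes $Z$ by at most $\eta$ in $\|\cdot\|_{(2)}$, by (5).

**Step 1: exposing the pixels in blocks.** Let $W$ lie on the grid. Sort its rows $W_j$ by decreasing norm. Cut them into consecutive blocks $B_0,B_1,\dots$ of sizes $2^iJ$, where $J=\lceil\log m\rceil$. The last block may be shorter.

Let $Z^{(i)}$ be the contribution of $B_0\cup\dots\cup B_i$ to $Z$, with $Z^{(-1)}=0$. Since $\mathbb Ed^2=0$, the covariance of $Z_r-Z_r^{(i)}$ does not depend on $r$. It equals

$$\Sigma_i=\tfrac12\sum_{j\notin B_0\cup\dots\cup B_i}\operatorname{Re}W_j^*W_j.$$

Let $g_i\sim N(0,\Sigma_i)$. Fix a convex 1-Lipschitz function $\psi\ge0$, a number $\gamma>0$ and $p\in\{1,2\}$, and set

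$$\Phi_i=\big(\operatorname{av}\mathbb E_{g_i}\psi(Z_r^{(i)}+\gamma g_i)^p\big)^{1/p}.$$

The last $\Phi_i$ equals $\|\psi(Z)\|_{(p)}$.

Let $\mathbb E_i$ denote expectation over the $d_{lj}$ with $j\in B_i$. In these variables $\Phi_i$ is convex. By Parseval's identity it is $h_i/\sqrt L$-Lipschitz, where $h_i=\max_{j\in B_i}\|W_j\|$.

The function $\Phi_i-\mathbb E_i\Phi_i$ is determined by $\Sigma_i$ and by the ordered positions and values of at most $2^{i+1}J$ rows. So there are at most $m^{C2^iJ}$ such functions. By (T1) and a union bound, with probability at least $1-m^{-20}$, every $W$ on the grid satisfies

$$\sum_{i\ge0}|\Phi_i-\mathbb E_i\Phi_i|\le C\sqrt{\frac{\log m}L}\sum_{i\ge0}h_i\sqrt{2^iJ}\le\eta.\tag{7}$$

The last step uses $h_0\le\sqrt2$, the bound $h_i\sqrt{2^{i-1}J}\le\|W_{B_{i-1}}\|_F$ for $i\ge1$, and Cauchy–Schwarz over the $O(\log n)$ blocks.

**Step 2: tails.** Take $\psi=(|X|-t)_+$, $p=2$ and $\gamma=4$. A centered variable bounded by $\sqrt3|w_j|$ is dominated in convex order by a random sign times $\sqrt3|w_j|$, and hence by $N(0,8|w_j|^2)$. Therefore $\mathbb E_i\Phi_i\le\Phi_{i-1}$. By (7), for all $\|w\|\le1$,

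$$\|(|X|-t)_+\|_{(2)}\le2\eta+Ce^{-t^2/32}.$$

Apply this for the integers $0\le t\le t_1=\lceil C\sqrt{\log(1/\eta)}\rceil$, and put $X'=\min(|X|,t_1)$. The square of the right side bounds the fraction of rows with $|X_r|\ge t+1$. Summing over $t$ gives

$$\|X'\|_{(8)}\le C,\qquad\big\||X|-X'\big\|_{(2)}\le3\eta.\tag{8}$$

The same bounds hold for $Y$.

**Step 3: smooth functions.** Let $\varphi$ be smooth and compactly supported on $\mathbb R^2$. It is the difference of the nonnegative convex Lipschitz functions $\varphi+C_\varphi\sqrt{1+|\cdot|^2}$ and $C_\varphi\sqrt{1+|\cdot|^2}$. So (7) holds for $\psi=\varphi$ and $p=\gamma=1$, with bound $C_\varphi\eta$.

Replace the summands one at a time by Gaussians of the same covariance. Taylor's formula gives $|\mathbb E_i\Phi_i-\Phi_{i-1}|\le C_\varphi\sum_{j\in B_i}\|W_j\|^3$ for $i\ge1$. In the same way,

$$|\mathbb E_0\Phi_0-\mathbb E\operatorname{av}\varphi(Z)|\le C_\varphi\sum_{j\notin B_0}\|W_j\|^3\le C_\varphi J^{-1/2}.$$

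Hence, for all $W$,

$$|\operatorname{av}\varphi(Z)-\mathbb E\operatorname{av}\varphi(Z)|\le C_\varphi(\eta+J^{-1/2}).\tag{9}$$

**Step 4: conclusion.** Let $w\in V$, and let $\chi$ be the indicator of the complement of $S_V$. Then $\chi|X|\le K$, and $|S_V|\le6m/K^2$ by (5).

Choose $0\le\varphi\le X^2Y^2$ with equality on $[-b,b]^2$. The set $\Omega$ of rows with $Z_r$ outside this square has size at most $6m/b^2$. By (8), $\|\chi X\|_{(4)}\le C+\sqrt{3K\eta}\le C$. Hölder's inequality then gives

$$\|\chi1_\Omega XY\|_{(2)}\le3K\eta+\|\chi X\|_{(4)}\|Y'\|_{(8)}\|1_\Omega\|_{(8)}\le3K\eta+Cb^{-1/4}.$$

For fixed $W$, the variables $X_r,Y_r$ are subgaussian, so $\mathbb E\operatorname{av}(1_\Omega X^2Y^2)\le C/b$. Together with (9), this yields

$$|\operatorname{av}(\chi X^2Y^2)-T(w,w,w',w')|\le(3K\eta+Cb^{-1/4})^2+\frac Cb+C_\varphi(K^{-2}+\eta+J^{-1/2}).$$

Choosing $b$ and then $C_\epsilon$ large makes this at most $\epsilon$. A real symmetric bilinear form has the same norm as its quadratic form. Polarizing in $w$ and then in $w'$ completes the proof. ∎

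*Proof of Lemma III.5.* By Parseval's identity,

$$\|Aw\|_{(4)}^4=\sum_{s\in\mathbb Z_n}\frac1L\sum_l\Big|\sum_jd_{lj}d_{l,s-j}\,w_jw_{s-j}\Big|^2.$$

Fix $s$. The coordinates of $(d_{lj}d_{l,s-j})_j$ are bounded and centered. They are independent apart from the repetition $j\leftrightarrow s-j$, so this vector is subgaussian. Apply (T4) for each $s$, and use $\sum_{s,j}|w_jw_{s-j}|^2=\|w\|^4$ and $\mathbb E|a_r^*w|^4=2\|w\|^4$. ∎

### B. Proofs of Theorem III.3 and Corollary III.4

*Proof of Theorem III.3.* Let $\epsilon$ be a small absolute constant. The constants in $O(\cdot)$ below do not depend on it. Put $K^2=8\log^4m/c_\epsilon$. If $L\ge C\log^6n$, both Lemma III.1 and Lemma III.2 apply, and we work on their events.

By homogeneity and a phase rotation, assume $\varrho=1$ and $\beta:=x^*z\ge0$. Put $h=z-x$, so that $\|h\|=\operatorname{dist}(z,x)$. We derive a contradiction from

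$$h\ne0,\qquad H_z\succeq-\epsilon I,\qquad\|\nabla f(z)\|\le\epsilon\|h\|.$$

**Step 1: the heavy rows.** Let $V=\operatorname{span}(x,z)$, $S=S_V$ and $s=\lfloor8n/K^2\rfloor$. If $s=0$, then $S$ is empty, because $\|a_r\|^2\le3n$. If $s\ge1$, then $|S|<s$. Indeed, a set $S'$ of $s$ heavy rows would give

$$4n\le sK^2<\|A_{S'}P_V\|_F^2\le2(1+\epsilon)n.$$

So $B=A_S/\sqrt n$ satisfies $\|BB^*-I\|\le\epsilon$, and its kernel is nonzero. Let $P$ be the projection onto that kernel. Put

$$p=Bz,\quad q=Bx,\quad\lambda_r=\frac{n^2}m(|p_r|^2-|q_r|^2),\quad\sigma_r=\tau+\lambda_r.$$

**Step 2: the first-order condition.** Let $g=\tau z-\beta x$. Since $g=\tau h+(2z^*h+x^*h)x$, we have $\|g\|=O(\|h\|)$. By (4) and Lemma III.2,

$$g+B^*(\lambda\circ p)=O(\epsilon\|h\|),\tag{10}$$

where $\circ$ is the entrywise product. Put $e=\sigma\circ p-\beta q$. Applying $(BB^*)^{-1}B$ and $P$ to (10) gives

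$$\|\lambda\circ p\|=O(\|h\|),\qquad\|e\|=O(\epsilon\|h\|),\qquad\|\tau Pz-\beta Px\|=O(\epsilon).\tag{11}$$

**Step 3: the second-order condition.** Take $\omega\in\mathbb C^S$ and $w_0\in\ker B$, both of norm at most $2$, such that $\operatorname{Re}\bar p_r\omega_r=0$ for all $r$ and $\operatorname{Re}z^*w_0=0$. Put $w=B^*(BB^*)^{-1}\omega+w_0$.

The heavy rows contribute exactly $\sum\lambda_r|\omega_r|^2$ to $H_z(w)$. The other rows contribute $H_z^\infty(w)+O(\epsilon)$. Since $\operatorname{Re}z^*w=O(\epsilon)$, we obtain

$$|q^*\omega+x^*w_0|^2\le\sum_{r\in S}\sigma_r|\omega_r|^2+\tau\|w_0\|^2+O(\epsilon).\tag{12}$$

In particular, $\tau\ge-O(\epsilon)$ and $\sigma_r\ge-O(\epsilon)$ for all $r\in S$.

**Step 4: the overlap $\beta$ is $O(\sqrt\epsilon)$.** Assume $\beta\ge\sqrt\epsilon$. For $p_r\ne0$, put $\tilde q_r=|q_r|p_r/|p_r|$. We claim that

$$|q_r-\tilde q_r|=O(\beta^{-1})\,(|e_r|+\epsilon|p_r-q_r|).$$

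If $\sigma_r\ge0$, then $q_r$ is within $|e_r|/\beta$ of the ray through $p_r$, and the claim follows. If $\sigma_r<0$, it follows from $|q_r-\tilde q_r|\le2|q_r|$ and

$$\beta|q_r|\le|e_r|+O(\epsilon)(|q_r|+|p_r-q_r|).$$

Now $\lambda_r\bar p_r(p_r-\tilde q_r)=\lambda_r|p_r|(|p_r|-|q_r|)\ge0$. By the claim, (11) and Cauchy–Schwarz,

$$\sum_{r\in S}\lambda_r\operatorname{Re}\bar p_r(p_r-q_r)\ge-O(\epsilon/\beta)\|h\|^2.$$

Pairing (10) with $h$ therefore gives $h^*g\le O(\epsilon/\beta)\|h\|^2$.

For a lower bound, put $s_1=\|z\|^2-\beta$ and $s_2=\|x\|^2-\beta$. Then $s_1+s_2=\|h\|^2$ and

$$h^*g=\tau s_1+\beta s_2=\beta\|h\|^2+(2s_1-s_2)s_1.$$

If $0\le s_1\le s_2$, the first expression is at least $(\beta/2-O(\epsilon))\|h\|^2$. Otherwise the second is at least $\beta\|h\|^2$. Comparing with the upper bound gives $\beta=O(\sqrt\epsilon)$.

**Step 5: negative curvature.** By (11) and Step 4, the quantities $\|\sigma\circ p\|$, $\|\tau Pz\|$ and $\sum|\sigma_r||p_r|^2$ are all $O(\sqrt\epsilon)$.

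For any complex numbers $\zeta_j$, there are signs with $|\sum\pm\zeta_j|\ge\frac12\sum|\zeta_j|$: align either the real parts or the imaginary parts. In (12), prescribe $|\omega_r|=t_r$, and let $w_0$ be a unimodular multiple of $t_0Px$. The conditions of Step 3 can be met by choosing phases, and they leave each sign free. Hence

$$\frac14\Big(\sum t_r|q_r|+t_0\|Px\|^2\Big)^2\le\sum\sigma_rt_r^2+\tau t_0^2\|Px\|^2+O(\epsilon).\tag{13}$$

Suppose $\tau\le\epsilon^{1/4}$. Take $t_r=|q_r|$ and $t_0=1$. If $\lambda_r\le0$, then $\sigma_r\le\epsilon^{1/4}$. If $\lambda_r>0$, then $|q_r|<|p_r|$. So the right side of (13) is at most $O(\epsilon^{1/4})$. The left side is $\frac14\|x\|^4+O(\epsilon)$, where $\|x\|^2=(2-\tau)/3$. This is a contradiction.

Suppose $\tau>\epsilon^{1/4}$. Then $\|Pz\|^2+\sum_{\lambda_r>0}|p_r|^2=O(\sqrt\epsilon)$. Take $t_r=|p_r|$ when $\lambda_r\le0$, and let $t_0$ and the other $t_r$ vanish. The right side of (13) is $O(\sqrt\epsilon)$. Since $|q_r|\ge|p_r|$ when $\lambda_r\le0$, the left side is at least $\frac14\|z\|^4-O(\sqrt\epsilon)$, where $\|z\|^2=(1+\tau)/3$. This is again a contradiction. ∎

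*Proof of Corollary III.4.* By (5), $f$ is coercive. For a small stepsize, the iterates stay in a compact sublevel set, and each step lowers $f$ by at least $\alpha\|\nabla f\|^2$. Since $f$ is analytic, the iterates converge to a critical point [21].

We may modify $f$ far from this sublevel set so that its gradient is globally Lipschitz. For small stepsizes, the starting points whose limit has a negative Hessian eigenvalue then form a null set [22]. Every other limit is a solution, by Theorem III.3.

Near the solutions, the first alternative of the theorem fails by continuity. So $\|\nabla f\|^2$ is bounded below there by positive multiples of $\operatorname{dist}^2(z,x)$ and of $f$. With the decrease above, this gives the geometric rate.

For part 2, put $\nu=\|\operatorname{av}(e_ra_ra_r^*)\|$. At the given point, the noiseless cost satisfies $\|\nabla f(z)\|\le\nu\varrho$ and $H_z\succeq-\nu I$. Either alternative of the theorem gives $c\varrho\operatorname{dist}(z,x)\le\nu$. Finally, $\|zz^*-xx^*\|_F\le2\varrho\operatorname{dist}(z,x)$. ∎

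### C. Proof of Theorem III.6(a)

Take any sequence of pairs $(n,L)$ with $n$ a power of two, $L\ge\log^6n$ and $n/L\to\infty$. It suffices to show that the probability of the conclusion tends to one. All estimates below hold on events whose probability tends to one. Signals, directions and gradients are real.

Let $N$ be the power of two in $[100L,200L)$, and put

$$Q=n/N,\qquad\kappa=4L/N\in(0.02,0.04],\qquad\mu=\sqrt{\log Q/N}.$$

Since $Q\to\infty$ and $L\ge\log^6n$,

$$\mu\to0,\qquad1/L=o(\mu^2),\qquad\log^3n/L=o(\mu).\tag{14}$$

**Step 1: classes of pixels.** For $t\in\mathbb Z_Q$, let $I_t=\{j:j\equiv t\bmod Q\}$. Each class has $N$ pixels. If $w$ is supported in $I_t$, then

$$a_{l,\xi+N}^*w=e^{-2\pi it/Q}a_{l,\xi}^*w.$$

Suppose $x$ and $z$ are supported in one class $I_{t_0}$. Averaging (3) over these shifts gives the following *block property*. The gradient is supported in $I_{t_0}$, and the Hessian couples $I_{t_0+\Delta}$ only with itself and with $I_{t_0-\Delta}$. This holds for the sum over any shift-invariant set of rows, and also for $f_\infty$.

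Define $G_t:\mathbb R^n\to\mathbb C^2$ by

$$(G_tw)_l=\sqrt{2/N}\sum_{j\in I_t}d_{lj}w_j,\qquad l=1,2.$$

Let $S=\{(l,\xi):l\le2,\ N\mid\xi\}$. These rows are given by

$$a_{l,Nb}^*w=\sqrt{N/2}\,\sum_te^{-2\pi itb/Q}(G_tw)_l,\qquad b\in\mathbb Z_Q.\tag{15}$$

Identify $\mathbb C^2$ with $\mathbb R^4$, listing real parts first. Then $G_tG_t^T=I+E_t$, where

$$E_t=\frac1N\sum_{j\in I_t}(D_jD_j^T-I),\qquad D_j=\sqrt2\,(\operatorname{Re}d_{1j},\operatorname{Re}d_{2j},\operatorname{Im}d_{1j},\operatorname{Im}d_{2j})^T.$$

The matrices $E_t$ are independent, and $\max_t\|E_t\|=O(\mu)$ by Hoeffding's inequality.

**Step 2: an exceptional class.** Each coordinate of $D=D_j$ has second moment $1$ and fourth moment $4$. Also $\operatorname{Re}d\operatorname{Im}d=0$. It follows that $\operatorname{Var}((v^TD)^2)\le3$ for every unit vector $v$.

Let $v_\pm=(1,\pm1,0,0)^T/\sqrt2$, and let $\Pi$ project onto the last two coordinates. Let $\mathcal C$ be the covariance operator of $DD^T$. The same moments give

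$$\mathcal C(v_+v_+^T)=2.5\,v_+v_+^T+0.5\,v_-v_-^T-0.5\,\Pi.$$

Take $U=0.8\,v_+v_+^T$. Then $\frac12\langle U,\mathcal CU\rangle=0.8$ and

$$M:=\mathcal CU=2\,v_+v_+^T+0.4\,v_-v_-^T-0.4\,\Pi.$$

Apply (T6) on the range of $\mathcal C$, with $\ell=\log Q$. For a tolerance tending to zero slowly enough, the event $\mathcal A_t=\{E_t=\mu(M+o(1))\}$ has probability at least $Q^{-0.9}$.

Let $R=\operatorname{diag}(-1,-1,1,1)$, which is the map $\zeta\mapsto-\bar\zeta$. Put

$$E_{t,\Delta}=\tfrac12(E_{t+\Delta}+RE_{t-\Delta}R).$$

The vector $RD$ has the same law as $D$. So when $2\Delta\ne0$, the matrix $E_{t,\Delta}$ is an average of $2N$ independent copies of $DD^T-I$. Bernstein's inequality on a fine net of the unit sphere of $\mathbb R^4$ gives

$$\mathbb P(\|E_{t,\Delta}\|>1.8\mu)\le C\exp\Big(-\frac{2N(1.78\mu)^2}{6+o(1)}\Big)=o(1/Q).$$

For $\Delta=Q/2$, this probability is $o(1)$ by Chebyshev's inequality. Hence the event $\mathcal B_t$ that $\|E_{t,\Delta}\|>1.8\mu$ for some $\Delta\ne0$ has probability $o(1)$. It is independent of $\mathcal A_t$.

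The number of $t$ for which $\mathcal A_t$ occurs is binomial, with mean tending to infinity. The expected number for which both events occur is a vanishing fraction of that mean. So there is a class $t_0$ with

$$E_{t_0}=\mu M+o(\mu),\qquad\|E_{t_0,\Delta}\|\le1.8\mu\quad(\Delta\ne0).\tag{16}$$

**Step 3: the signal and an approximate minimizer.** Write $G=G_{t_0}$. Fix a small $\epsilon>0$, and take parameters $|s|\le\epsilon\mu$ and $\tau\in[0.9,1]$. Put $\gamma_1=1+s$, $\gamma_2=1-s$ and $\Lambda=\operatorname{diag}(\gamma_1,\gamma_2,\gamma_1,\gamma_2)$.

Let $z$ be a unit eigenvector of $G^T\Lambda G$ for its largest eigenvalue $\theta$, and put $p=Gz$. Then $\Lambda^{1/2}p$ is a top eigenvector of

$$\Lambda^{1/2}GG^T\Lambda^{1/2}=\Lambda+\mu M+o(\mu).$$

So $\theta$ is simple and, with a suitable sign, $p=v_++O(\epsilon)+o(1)$. At $s=\pm\epsilon\mu$, the difference $|p_1|-|p_2|$ tends to a nonzero limit with the sign of $s$.

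Let $q_1$ be a positive multiple of $p_1$ and $q_2$ a negative multiple of $p_2$, with

$$|q_l|^2=|p_l|^2+\kappa\tau\gamma_l/\theta.\tag{17}$$

Put $x=G^T(GG^T)^{-1}q$, so that $Gx=q$. Then

$$x^Tz=\frac{\gamma_1|p_1||q_1|-\gamma_2|p_2||q_2|}\theta,\qquad\tau-2+\|x\|^2=(1+2\kappa)\tau-1+o(1).$$

Both functions are continuous in $(s,\tau)$. The first has opposite signs on the sides $s=\pm\epsilon\mu$. The second has opposite signs on the sides $\tau=0.9$ and $\tau=1$. By the Poincaré–Miranda theorem they have a common zero. Letting $\epsilon\to0$ slowly, we obtain

$$x^Tz=0,\quad\tau=2\|z\|^2-\|x\|^2,\quad s=o(\mu),\quad\theta=1+2\mu+o(\mu),\quad p_l=\tfrac1{\sqrt2}+o(1).$$

Both $x$ and $z$ are supported in $I_{t_0}$, and they depend only on the first two masks.

**Step 4: a model cost function.** Let $F=f_\infty+\frac1{2m}\sum_{r\in S}\rho_r^2$. By (6), (15) and (17),

$$\nabla F(z)=\tau z-\frac\tau\theta G^T\Lambda Gz=0.$$

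Write $\zeta_t=G_tw$. By Parseval's identity on $\mathbb Z_Q$, the Hessian of $F$ at $z$ is

$$H^F(w)=\tau\|w\|^2-\frac\tau\theta\sum_t\zeta_t^T\Lambda\zeta_t+4(z^Tw)^2-(x^Tw)^2+\frac{\mathcal S(w)}{2\kappa},$$

where

$$\mathcal S(w)=\sum_{l=1}^2\sum_{\Delta\in\mathbb Z_Q}\big|\bar p_l\,\zeta_{t_0+\Delta,l}+p_l\,\overline{\zeta_{t_0-\Delta,l}}\big|^2.$$

Let $V$ be the sum of the row spaces of all the $G_t$. It contains $x$ and $z$. So $H^F$ does not couple $V$ with $V^\perp$, and it equals $\tau I$ on $V^\perp$. We claim that

$$H^F(w)\ge\mu/6\qquad\text{for all unit }w\in V.\tag{18}$$

For such $w$ we have $1=\sum_t\zeta_t^T(I+E_t)^{-1}\zeta_t$. Also $x^Tw=\sum_l\operatorname{Re}\bar q_l\zeta_{t_0,l}+O(\mu)$, where $q_l/p_l$ is real and $|q_l/p_l|^2\le1.1$. The terms of $\mathcal S$ with $\Delta=0$ therefore give $(x^Tw)^2\le2\mathcal S(w)+O(\mu^2)$. Since $1/(2\kappa)\ge12.5$,

$$H^F(w)\ge10\,\mathcal S(w)+\tau\Big(2\mu-\sum_t\zeta_t^TE_t\zeta_t\Big)-o(\mu).$$

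If $\mathcal S(w)\ge\sqrt\mu$, then (18) follows from $\max_t\|E_t\|=O(\mu)$.

Otherwise $\sum_\Delta|\zeta_{t_0-\Delta}-R\zeta_{t_0+\Delta}|^2=o(1)$, because $p_l\to1/\sqrt2$. In particular, $\zeta_{t_0}$ is within $o(1)$ of the range of $\Pi$, on which $M$ is negative. By (16),

$$\sum_t\zeta_t^TE_t\zeta_t\le\sum_{\Delta\ne0}\zeta_{t_0+\Delta}^TE_{t_0,\Delta}\zeta_{t_0+\Delta}+o(\mu)\le1.8\mu+o(\mu).$$

Hence $H^F(w)\ge0.18\mu-o(\mu)$, which proves (18).

**Step 5: the remaining rows.** Put $\phi_l=\frac1{2n}\sum_{\xi:(l,\xi)\notin S}\rho_{l,\xi}^2$. Then

$$\Psi:=f-F=\frac1L\sum_{l=1}^L(\phi_l-f_\infty).$$

Given the first two masks, the terms with $l\ge3$ are independent and centered.

Let $\mathcal U$ be the orthonormal basis of $V$ formed by the rows of the matrices $(I+E_t)^{-1/2}G_t$. Each basis vector is supported in one class and has entries $O(N^{-1/2})$. Let $\mathcal U_0$ consist of the four supported in $I_{t_0}$. Both $x$ and $z$ are bounded combinations of these four. We need three estimates.

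*(i) For $w\in\mathcal U$ and $r\notin S$, we have $|a_r^*w|\le C\sqrt{\log n}$.*

For $l\ge3$ this is Hoeffding's inequality. For $l\le2$, the number $a_r^*w$ is a bounded combination of the four sums

$$N^{-1/2}\sum_{j\in I_t}d_{lj}D_{j,k}\,e^{-2\pi ij\xi/n},\qquad k=1,\dots,4.$$

Since $N\nmid\xi$, the exponentials sum to zero over $I_t$. We may therefore center the variables $d_{lj}D_{j,k}$ and apply Hoeffding's inequality again.

*(ii) For $w\in\mathcal U$ and $l\le2$, we have $\frac1n\sum_{N\nmid\xi}|a_{l,\xi}^*w|^4\le C$.*

The modulus of each centered sum above is $N$-periodic in $\xi$. Its normalized $\ell_4$ norm has mean $O(1)$, and it is a convex $N^{-1/4}$-Lipschitz function of the centered variables. By (T1), this norm exceeds $C$ with probability at most $Ce^{-c\sqrt N}=o(1/Q)$.

*(iii) For $l\ge3$ and $w_1,\dots,w_4\in\mathcal U\cup i\mathcal U$, the variable $\frac1n\sum_\xi\prod_k\operatorname{Re}a_{l,\xi}^*w_k$ has conditional variance $O(1/N)$.*

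Only $O(N)$ entries $d_{lj}$ are involved. Resample one of them. The part of the change that is linear in the increment is at most $CN^{-1/2}\sum_k|\hat c_k(j)|$. Here $c_k(\xi)$ is the product of the three other factors, and $\hat c_k(j)=\frac1n\sum_\xi c_k(\xi)e^{-2\pi ij\xi/n}$. By Parseval's identity, $\mathbb E\sum_j|\hat c_k(j)|^2=O(1)$. The rest of the change has second moment $O(N^{-2})$. The Efron–Stein inequality gives (iii).

Let $H^\Psi$ be the Hessian of $\Psi$ at $z$. By (i) and (5), the gradient and Hessian of each $\phi_l$ at $z$ have norm $O(\log n)$. For $l\ge3$, we may replace $\phi_l$ by zero when (i) fails for that mask. With $C$ large, this changes the means and variances by $O(n^{-5})$. Now (T5) and (14) give

$$\|H^\Psi\|=O\big(\sqrt{\log^3n/L}\big)=o(\sqrt\mu).\tag{19}$$

By (iii) and Bernstein's inequality, all entries of $H^\Psi$ in the basis $\mathcal U$ are $O(\log^2n/L)$. By the block property, each row of this matrix has at most eight nonzero entries. Hence

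$$\|P_VH^\Psi P_V\|=o(\mu).\tag{20}$$

For $l\ge3$, the vector $\nabla\phi_l(z)$ has mean squared norm $O(1)$, by (5). So does the Hessian of $\phi_l$ applied to a vector of $\mathcal U_0$. The first two masks contribute $O(\log n/L)$. Chebyshev's inequality and (14) give

$$\|\nabla\Psi(z)\|=o(\mu),\qquad\|H^\Psi w\|=o(\mu)\quad(w\in\mathcal U_0).\tag{21}$$

Finally, $P_V\nabla\Psi(z)$ lies in the span of $\mathcal U_0$. The masks $l\ge3$ contribute variance $O(1/(NL))$ to it, by (iii). The first two contribute $O(1/L)$, by (ii) and Hölder's inequality. So

$$\|P_V\nabla\Psi(z)\|=o(\mu^2).\tag{22}$$

**Step 6: an exact minimizer.** Write $w=w_V+w_\perp$ for the decomposition along $V$ and $V^\perp$. By (18)–(20),

$$H_z(w)\ge\frac\mu7\|w_V\|^2+\frac12\|w_\perp\|^2\qquad(w\in\mathbb R^n).\tag{23}$$

Let $h=H_z^{-1}\nabla f(z)$. It is supported in $I_{t_0}$, by the block property. Project the equation $H_zh=\nabla\Psi(z)$ onto $V^\perp$ and onto $V$. By (21)–(23),

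$$\|h_\perp\|\le o(\mu)(1+\|h_V\|),\qquad\mu\|h_V\|\le o(\mu^2)+o(\mu)\|h_\perp\|.$$

Therefore $\|h\|=o(\mu)$.

For a vector supported in one class, the moduli $|a_r^*w|$ are those of a CDP model of length $N$, each repeated $Q$ times. Apply Lemma III.5 to every class, with $t=L$. Since $N<200L$, this gives $\|Aw\|_{(4)}\le C\|w\|$ for all $w$ supported in at most two classes. By (3), Hölder's inequality and the block property,

$$\|H_{z'}-H_z\|\le C\|z'-z\|$$

on all of $\mathbb R^n$, whenever $z'$ is supported in $I_{t_0}$ and $\|z'\|\le2$.

Consider the map $z'\mapsto z'-H_z^{-1}\nabla f(z')$ on the ball of radius $2\|h\|$ about $z$, among vectors supported in $I_{t_0}$. It moves the center by $\|h\|$, and its Lipschitz constant is $O(\|h\|/\mu)=o(1)$. So it has a fixed point $z_*$. This is a critical point of $f|_{\mathbb R^n}$, with $\|z_*-z\|=o(\mu)$ and $H_{z_*}\succeq(\mu/8)I$.

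Since $x^Tz=0$, we have $x^Tz_*=o(1)$. By Chebyshev's inequality,

$$f(z_*)=f(z)+o(1)\ge\frac1L\sum_{l\ge3}\phi_l(z)-o(1)\ge f_\infty(z)-o(1).$$

Finally, $f_\infty(z)=1+\|x\|^4-\|x\|^2\ge\frac34\|x\|^4$, and $\|x\|^2=2-\tau\ge1$. ∎

### D. Proofs of Theorems III.6(b) and III.7

For real $x$ and $z$,

$$\|z-x\|^2\|z+x\|^2\le2\|zz^T-xx^T\|_F^2\le4f_\infty(z).\tag{24}$$

*Proof of Theorem III.6(b).* Take $t=20n$ in Lemma III.5. If $L\ge Cn$, its relative error is at most a small constant $\epsilon$. By complex polarization, every moment

$$\operatorname{av}\big(a_r^*w_1\,a_r^*w_2\,\overline{a_r^*w_3}\,\overline{a_r^*w_4}\big)$$

is within $O(\epsilon)\prod\|w_i\|$ of its mean. By (4) and (24), $f\ge(1-O(\epsilon))f_\infty$. Since $\mathbb E(y_r|a_r^*w|^2)=\|x\|^2\|w\|^2+|x^*w|^2$, the second hypothesis of (T7) also holds, for every $x$. ∎

*Proof of Theorem III.7.* Let $\|x\|=1$ and $K=C\sqrt{\log m}$. If $L\ge C\log^3n$, Lemma III.2 applies with a small constant $\epsilon$. By Hoeffding's inequality, with probability at least $1-m^{-10}$ there are no heavy rows for $V=\mathbb Cx$. Hence

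$$\operatorname{av}(y_r|a_r^*w|^2)\le(1+O(\epsilon))\|w\|^2+|x^*w|^2.\tag{25}$$

Next use Lemma III.2 with $V=\operatorname{span}(x,z)$, and discard the nonnegative heavy terms of $f$. By (4) and (24), $f\ge(1-O(\epsilon))f_\infty$. So the landscape is benign, by (T7).

In (3), all terms of $H_z(w)$ other than $-y_r|a_r^*w|^2$ are nonnegative. Bound them below by Lemma III.2 with $V=\mathbb Cz$, and use (25) for the remaining term. For $\|z\|\le2$ this gives

$$H_z(w)\ge H_z^\infty(w)-O(\epsilon)\|w\|^2.$$

If $\|z\mp x\|\le1/8$, then $\tau\ge17/32$ and $(x^Tw)^2\le2(z^Tw)^2+\|w\|^2/32$. Thus $H_z^\infty(w)\ge\|w\|^2/2$, and the stated bound follows. ∎
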